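# A Short Proof of the Fully Polynomial Approximation Scheme for Single-Item Capacitated Lot-Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Hoesel and Wagelmans proved that the single-item capacitated lot-sizing problem has a fully polynomial approximation scheme when production and backlogging costs are concave. Later work showed that monotonicity is enough. We give a short, self-contained proof of this stronger statement. We assume non-negative integer demands and integer costs that can be evaluated in polynomial time, vanish at zero, and do not decrease with the amount produced, held or backlogged. The proof charges the backlogging cost of each period to the next period and lets cumulative production decrease free of charge. Neither step changes the optimal value, and together they make the dynamic program monotone. A single forward pass then gives the approximation, with no preliminary bound on the optimum and no rounding of the cost functions.

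*Subject classification:* Analysis of algorithms: approximation schemes. Dynamic programming: monotone recursions. Inventory/production: capacitated lot-sizing with backlogging.

&nbsp;

The single-item capacitated economic lot-sizing problem asks how much of one product to make in each of $T$ periods. Demands are known and each period has a production capacity. The aim is to minimize the total cost of producing, holding stock and delivering late. The problem is NP-hard even in very restricted forms (Florian, Lenstra and Rinnooy Kan 1980; Bitran and Yanasse 1982).

Van Hoesel and Wagelmans (1997, Theorem 10) found the first fully polynomial approximation scheme with the usual relative error, for concave production and backlogging costs and monotone holding costs. Their proof has three parts: an exact dynamic program that maximizes inventory for a given budget, a separate algorithm that estimates the optimum within a factor $2T$, and a scaling of the budgets. The recursion splits into two cases, each with its own structural proposition, and concavity is used to evaluate it. Paul and Williamson (2020) adapt this approach to a facility location problem that includes lot-sizing with linear holding costs and no backlogging.

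Chubanov, Kovalyov and Pesch (2006) removed the concavity assumptions by applying dynamic programming to a rounded problem. Ng, Kovalyov and Cheng (2010) gave a simpler and faster scheme for the same monotone model, and theirs is the closest earlier work in purpose. Chubanov and Pesch (2012) treat a model with supply as well as demand. Our account of these three papers is limited to their announced results, and we do not compare their proofs with ours line by line.

The difficulty comes from backlogging. Even in the first period, the cost of producing $x\le d_1$ units is a non-decreasing production cost plus a non-increasing backlogging cost. Such a sum can have exponentially many local minima, so binary search does not apply to it.

In this paper we remove that difficulty before any algorithm is run. We group the backlogging cost of period $t-1$ with the production and holding costs of period $t$. This sum can only fall when the starting inventory rises, and can only rise when the ending inventory rises. A short repair argument shows that the constraint of non-negative production may be dropped, so that this monotonicity holds for all pairs of levels. The whole proof then consists of two short lemmas and one induction. It needs no exact algorithm, no estimate of the optimum, no rounded instance, no cases in the recursion and no separate treatment of a zero optimum.

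The regrouping, and the resulting reduction to a monotone recursion, are what we offer as new. The other ingredients have known sources. The repair argument is a two-sided version of the removal of surplus production in Proposition 7 of Van Hoesel and Wagelmans (1997). Disposal of stock appears as a model feature in Halman, Orlin and Simchi-Levi (2012). Thinning out the states of a dynamic program goes back to Ibarra and Kim (1975). The form used here, Lemma 2 with the induction that follows it, is the technique of $K$-approximation sets of Halman et al. (2009, 2014). We prove everything that we use.

Section 1 states the model and Section 2 gives the reformulation. Section 3 contains the scheme and its analysis. Section 4 covers variants of the model, and Section 5 concludes.

## 1 Problem definition

For each period $t\in\{1,\dots,T\}$ we are given:

- $d_t$: the demand, a non-negative integer;
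- $c_t$: the capacity, a non-negative integer;
- $p_t(x)$: the cost of producing $x\in\{0,\dots,c_t\}$ units;
- $h_t(I)$: the cost of ending the period with integer inventory $I$, where $I<0$ is a backlog.

We make the following assumptions.

> The function $p_t$ is integer valued and non-decreasing, with $p_t(0)=0$.
>
> The function $h_t$ takes integer values or $\infty$. It is non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$, with $h_t(0)=0$.
>
> Each cost function can be evaluated in polynomial time.

The problem is

$$
\begin{array}{rll}
z^*=\min & \sum_{t=1}^T\big(p_t(x_t)+h_t(I_t)\big) &\\
\text{s.t.} & I_t=I_{t-1}+x_t-d_t, & t=1,\dots,T,\\
& x_t\in\{0,\dots,c_t\}, & t=1,\dots,T,\\
& I_0=0.
\end{array}
$$

A production plan is *feasible* if its cost is finite. To forbid a backlog in period $t$, set $h_t(I)=\infty$ for $I<0$. Doing so for $t=T$ requires all demand to be met by the end of the horizon. The model of Van Hoesel and Wagelmans is thus a special case.

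Write $D_t=d_1+\dots+d_t$ and $C=c_1+\dots+c_T$. Let $M_t$ be the largest finite value of $h_t$ on $[-D_t,C-D_t]$ (or $0$ if there is none), and put $U=2+\sum_t(p_t(c_t)+M_t)$. Since costs are computed in polynomial time, $\log U$ is polynomial in the size of the instance. The algorithms do not need to know $U$. Running times count arithmetic operations and cost evaluations, and in them $\log C$ stands for $\log(C+2)$.

## 2 A monotone reformulation

### 2.1 Dropping the non-negativity of production

Call the integers $0,1,\dots,C$ *levels*. A *trajectory* is any sequence of levels $X=(X_0,\dots,X_T)$ with $X_0=0$. We think of $X_t$ as cumulative production, but do not require the sequence to be non-decreasing.

Extend $p_t$ to all integers by setting $p_t(x)=0$ for $x<0$ and $p_t(x)=\infty$ for $x>c_t$. The extended function is still non-decreasing. Define the cost of a trajectory as

$$
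z(X)=\sum_{t=1}^T\big(p_t(X_t-X_{t-1})+h_t(X_t-D_t)\big).
$$

Through $x_t=X_t-X_{t-1}$, the feasible plans are exactly the non-decreasing trajectories of finite cost. The other trajectories offer no advantage.

**Lemma 1** *Any trajectory can be turned into a non-decreasing trajectory of no greater cost in $\mathcal O(T^2)$ time.*

**Proof.** Treat $t=1,\dots,T$ in turn. Suppose that $X_0\le\dots\le X_{t-1}$ already holds but $X_t<X_{t-1}$. Let $m$ be the point of $[X_t,X_{t-1}]$ nearest to $D_t$. Replace $X_t$ by $m$, and replace $X_s$ by $\min\{X_s,m\}$ for every $s<t$. Now $0=X_0\le\dots\le X_t$.

No production cost goes up. The increments before period $t$ do not grow under truncation at $m$, the increment in period $t$ becomes $0$, and the increment in period $t+1$, if there is one, can only fall.

No inventory cost goes up, because each $X_s$ that changes moves toward $D_s$ without passing it. Indeed, if $X_t$ is raised, then $m>X_t$, so $m\le D_t$. If an earlier $X_s$ is lowered, then $m<X_{t-1}$, so $m\ge D_t\ge D_s$. □

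### 2.2 Regrouping the costs

For a level $v$, split $h_t(v-D_t)$ into a holding part and a backlogging part:

$$
H_t(v)=h_t(\max\{v-D_t,0\}),\qquad B_t(v)=h_t(\min\{v-D_t,0\}).
$$

Then $H_t$ is non-decreasing, $B_t$ is non-increasing, and $H_t(v)+B_t(v)=h_t(v-D_t)$. Put $B_0=0$ and charge each backlog one period late:

$$
w_t(u,v)=B_{t-1}(u)+p_t(v-u)+H_t(v).
$$

For every trajectory we have

$$
z(X)=\sum_{t=1}^T w_t(X_{t-1},X_t)+B_T(X_T). \tag{1}
$$

Inspecting the three terms of $w_t$ gives the key property:

$$
w_t(u,v)\ \text{ is non-increasing in } u \text{ and non-decreasing in } v. \tag{2}
$$

## 3 The fully polynomial approximation scheme

### 3.1 Preliminaries

A non-decreasing function is well represented by a few of its arguments.

**Lemma 2** *Let $\alpha>1$ be rational and put $N=3+\log_\alpha U$. Let $f$ be a non-decreasing function on the levels, with values in $\{0,\dots,U\}\cup\{\infty\}$. With $\mathcal O(N\log C)$ evaluations of $f$ we can find a set $S$ of at most $N$ levels such that, for every level $u$, some $v\in S$ satisfies*

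$$
v\ge u\quad\text{and}\quad f(v)\le\alpha f(u).
$$

**Proof.** Start with $a=0$. By binary search, find the largest level $v$ with $f(v)\le\alpha f(a)$, and put it in $S$. If $v<C$, repeat with $a=v+1$. The intervals $[a,v]$ cover all levels, and each $u\in[a,v]$ satisfies $f(v)\le\alpha f(a)\le\alpha f(u)$.

Each value $f(a)$ exceeds $\alpha$ times the previous one. Hence at most one of these values is $0$, at most one is $\infty$, and at most $1+\log_\alpha U$ lie in $[1,U]$. □

### 3.2 Description and correctness

Let $\epsilon>0$ be given. Decreasing $\epsilon$ if necessary, we may assume that $1/\epsilon$ is a positive integer. Put $\alpha=1+\epsilon/(2T)$, $S_0=\{0\}$ and $f_0(0)=0$.

1. For $t=1,\dots,T$, consider the function
$$
f_t(v)=\min_{u\in S_{t-1}}\{f_{t-1}(u)+w_t(u,v)\}, \tag{3}
$$
which is non-decreasing by (2). Apply Lemma 2 to $f_t$ to obtain a set $S_t$. For each $v\in S_t$, store $f_t(v)$ and a minimizer $u$ in (3).

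2. Choose $v\in S_T$ that minimizes $f_T(v)+B_T(v)$. Follow the stored minimizers back to a trajectory, whose cost equals this minimum by (1). If the cost is finite, apply Lemma 1 and return the resulting plan. Otherwise report that there is no feasible plan.

The function $f_t$ is never tabulated. It is evaluated from (3) only where the binary searches ask for it. Each finite value $f_t(v)$ is part of the sum (1) for some trajectory, so it is at most $U$, as Lemma 2 requires.

**Theorem 3** *Under the assumptions of Section 1, the procedure returns a feasible plan of cost at most $(1+\epsilon)z^*$, or correctly reports that no feasible plan exists. Its running time is $\mathcal O(T^3\log^2U\,\log C/\epsilon^2)$, which is polynomial in the size of the instance and in $1/\epsilon$.*

**Proof.** By Lemma 1, any plan that is returned is feasible and costs at most the minimum found in Step 2.

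Suppose that a feasible plan exists. Let $X^*$ be the trajectory of an optimal plan, and put $z_t=\sum_{s=1}^t w_s(X^*_{s-1},X^*_s)$. We claim that for each $t$ there is a $v_t\in S_t$ with

$$
v_t\ge X_t^*\quad\text{and}\quad f_t(v_t)\le\alpha^t z_t. \tag{4}
$$

For $t=0$ take $v_0=0$. Given $v_{t-1}$, it follows from (3) and (2) that

$$
f_t(X_t^*)\le f_{t-1}(v_{t-1})+w_t(v_{t-1},X_t^*)
\le\alpha^{t-1}z_{t-1}+w_t(X^*_{t-1},X_t^*)\le\alpha^{t-1}z_t .
$$

Lemma 2 with $u=X_t^*$ now provides $v_t$, which proves (4). Since $B_T$ is non-increasing, the minimum in Step 2 is at most

$$
f_T(v_T)+B_T(v_T)\le\alpha^Tz_T+B_T(X_T^*)\le\alpha^Tz^*\le e^{\epsilon/2}z^*\le(1+\epsilon)z^*.
$$

Each set $S_t$ has at most $N=\mathcal O(T\log U/\epsilon)$ elements. Each period needs $\mathcal O(N\log C)$ evaluations of (3), at $\mathcal O(N)$ operations each. The total is $\mathcal O(TN^2\log C)$, which dominates Step 2. All numbers involved have polynomial length. □

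This completes the proof of the main theorem of Van Hoesel and Wagelmans, without its concavity assumptions. The rest of the paper is not needed for it.

### 3.3 Complexity

Running the procedure twice separates the dependence on $U$ from the dependence on $\epsilon$.

**Proposition 4** *Under the assumptions of Section 1, the guarantee of Theorem 3 can be achieved in $\mathcal O\big(T^3\log C\,(\log^2U+1/\epsilon^2)\big)$ time.*

**Proof.** First run the procedure with $\epsilon=1$. Stop if it reports infeasibility or returns a plan of cost $0$. Otherwise its plan has a cost $\bar z$ with $0<z^*\le\bar z\le2z^*$. Put $K=\epsilon\bar z/(2T)$.

Run the procedure again, with two changes to the construction in Lemma 2. Use the test $f(v)\le f(a)+K$, and stop as soon as $f(a)>2\bar z$. Successive values $f(a)$ differ by more than $K$, so $|S|\le1+4T/\epsilon$. Moreover, for every $u$ with $f(u)\le2\bar z$, some $v\in S$ satisfies $v\ge u$ and $f(v)\le f(u)+K$.

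The induction for (4) now gives $v_t\ge X_t^*$ and $f_t(v_t)\le z_t+tK$. The cut-off does not interfere, because at each step $f_t(X_t^*)\le z_t+(t-1)K\le2\bar z$. The plan returned therefore costs at most $z^*+TK\le(1+\epsilon)z^*$. The second run takes $\mathcal O(T^3\log C/\epsilon^2)$ time. □

For comparison, the $\epsilon^{-2}$ term in the best general bound of Van Hoesel and Wagelmans (1997, Section 4.2) is $T^2\sum_t\log c_t/\epsilon^2$. Proposition 4 has the same term, with $\log C$ in place of the average of the $\log c_t$.

## 4 Special cases and extensions

### 4.1 Other cost shapes and inventory bounds

Van Hoesel and Wagelmans (1997, Theorems 11, 13 and 14) adapt their scheme separately to the model without backlogging and to monotone, piecewise concave costs. All of these satisfy the assumptions of Section 1, so Theorem 3 applies as it stands, whatever the number of pieces. Bounds $\ell_t\le I_t\le r_t$ with $\ell_t\le0\le r_t$ are covered by making $h_t$ infinite outside this range.

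### 4.2 Start-up and reservation costs

Suppose that the facility is either off ($0$) or on ($1$) in each period, is initially off, and can produce only when on. Being on in period $t$ costs $R_t$, and switching on in period $t$ costs a further $A_t$.

**Theorem 5** *Under the assumptions of Section 1, the model with non-negative integer costs $R_t$ and $A_t$ has a fully polynomial approximation scheme.*

**Proof.** Let $p_t^1=p_t$, and let $p_t^0(x)$ be $0$ for $x\le0$ and $\infty$ for $x>0$. For states $\sigma,\tau\in\{0,1\}$ in periods $t-1$ and $t$, put

$$
w_t^{\sigma\tau}(u,v)=B_{t-1}(u)+p_t^\tau(v-u)+H_t(v)+\tau R_t+\tau(1-\sigma)A_t .
$$

These functions satisfy (2). Keep one set per state, starting from $S_0^0=\{0\}$, $f_0^0(0)=0$ and $S_0^1=\emptyset$. Obtain $S_t^\tau$ by applying Lemma 2 to

$$
f_t^\tau(v)=\min_{\sigma\in\{0,1\},\ u\in S_{t-1}^\sigma}\{f_{t-1}^\sigma(u)+w_t^{\sigma\tau}(u,v)\},
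$$

with $U$ increased by $\sum_t(R_t+A_t)$. In Step 2, minimize over both final states.

The induction for (4) goes through along the states of an optimal solution. Once the states of the traced trajectory are fixed, its start-up and reservation costs are constant, and Lemma 1 applies with the corresponding functions $p_t^\tau$. The running time grows by a constant factor, apart from the change in $U$. □

## 5 Concluding remarks

For monotone costs and non-negative demands, the approximation scheme follows from two facts. Decreases in cumulative production can be repaired at no cost, and the costs can be regrouped so that (2) holds. Non-negativity of demand is used only in Lemma 1, through the inequality $D_s\le D_t$.

Our aim has been a simpler proof, and we do not claim a faster algorithm. In particular, we do not recover the sharper running time that Van Hoesel and Wagelmans (1997, Theorem 12) obtain for the special case of pseudo-linear costs.
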